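# A Worst-Case Study of Cuts from Few Capacities for Big-Bucket Lot-Sizing Problems: Zero Setup Case

Claude

*Autonomous unpublished manuscript*

Doostmohammadi and Akartunalı derive cover and reverse cover inequalities from two-period relaxations of big-bucket lot-sizing, and assess them by the share they close of the gap left by the $(\ell,S)$ inequalities. Each of these cuts relies on one capacity constraint. We determine the worst-case share closed by all cuts that rely on at most $k$ capacity constraints each, for problems with one machine, $T\ge2$ periods, zero setup times and zero initial and final stocks. It is exactly $1/T$ for $k=T-1$, and $0$ for $1\le k\le T-2$. The values are the same if each cut may use $k$ arbitrary nonnegative combinations of the capacity constraints. Thus, on two-period instances, one-capacity cuts together always close at least half of the gap, and no larger share can be guaranteed. The cover and reverse cover families themselves may close an arbitrarily small share with two periods, and so may the entire two-period closure with three. A single positive setup time can destroy the two-period guarantee.

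Key words: Lot-Sizing; Integer Programming; Cutting Planes; Worst-Case Analysis.

Mathematics Subject Classification: 90B30; 90C11; 90C57.

---

## 1. Introduction

In big-bucket lot-sizing, many items compete for the capacity of each period. Cutting planes for these problems are usually derived from relaxations that keep only a few capacity constraints. Doostmohammadi and Akartunalı [9] test thirteen families of cover-type inequalities for a two-period relaxation with zero setup times. Even on instances with only two periods, the average gap closed in their twelve test groups lies between 11% and 59%, and it is below 50% in nine of them.

Although their relaxation has two capacity constraints, each of these inequalities needs only one. The remaining gap could therefore be due to the choice of families, or to a limit on all cuts of this kind. We settle the worst-case version of this question for every horizon and every number of capacities. For the model below, we give:

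- (i) a guarantee on the share of the gap closed by cuts that each omit one capacity;
- (ii) matching instances, which also show that nothing is guaranteed once two capacities are omitted, even if capacities may be aggregated;
- (iii) instances on which the inequalities of [9] close almost none of the gap, while other one-capacity cuts close all of it.

### 1.1 A Formulation and a Measure of Strength

We use the single-machine model of [9] with zero setup times, $T$ periods and $n$ items. The variables $x^i_t$, $y^i_t$ and $s^i_t$ denote production, setup and stock, and $d^i_{t,\ell}=d^i_t+\dots+d^i_\ell$ denotes cumulative demand.

$$\min\ \sum_{t=1}^T\sum_{i=1}^n\left(f^i_ty^i_t+h^i_ts^i_t\right)\tag{1}$$

$$\text{s.t. }\ x^i_t+s^i_{t-1}-s^i_t=d^i_t\qquad\forall i,t\tag{2}$$

$$\sum_{i=1}^n a^ix^i_t\le C_t\qquad\forall t\tag{3}$$

$$x^i_t\le M^i_ty^i_t\qquad\forall i,t\tag{4}$$

$$y\in\{0,1\}^{T\times n},\quad x,s\ge0,\quad s_0=s_T=0\tag{5}$$

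Here $a^i>0$ and $M^i_t=\min\{d^i_{t,T},\,C_t/a^i\}$. The $(\ell,S)$ inequalities [3] are

$$\sum_{t\in S}x^i_t\le\sum_{t\in S}d^i_{t,\ell}\,y^i_t+s^i_\ell\qquad\forall i,\ \ell,\ S\subseteq\{1,\dots,\ell\}.\tag{6}$$

Let $X_0$ be the set defined by (2), (4) and (5). We call its points *plans*, and we write $X$ for the set of *feasible* plans, those that also satisfy (3). Let $P_0$ be the linear relaxation of $X_0$ strengthened by (6), and let $P$ be the set of points of $P_0$ that satisfy (3).

We write $z(Q)$ for the minimum of (1) over a set $Q$, and put $z_{IP}=z(X)$ and $z_{LP}=z(P)$. For a feasible instance with $z_{IP}>z_{LP}$, the *gap closed* by a closed set $Q$ with $X\subseteq Q\subseteq P$ is

$$GC(Q)=\frac{z(Q)-z_{LP}}{z_{IP}-z_{LP}}.$$

As in [9], the initial bound already includes all $(\ell,S)$ inequalities.

### 1.2 Literature Review

The inequalities of [9] build on the flow covers of Padberg, Van Roy and Wolsey [16] and on the two-period relaxation of Akartunalı, Fragkos, Miller and Wu [1]. Related bounds come from decompositions by period [14] and by overlapping horizons [10], and many such bounds are compared in [2]. Bitran and Matsuo [5] bound the duality gap of the decomposition by item. We use the standard fact behind such bounds, that a basic solution splits only a few items.

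The worst-case comparison of classes of inequalities was developed by Goemans [12]. Basu et al. [4] show that split cuts can be arbitrarily weak for two-row relaxations. The closest work to ours is that of Bodur et al. [6], who study cuts from $k$ aggregated rows of packing and covering programs. Our closure $A_k$ below adapts their $k$-aggregation closure, with the single-item constraints always kept. Dey, Molinaro and Wang [8] analyze sparse cuts, and Cifuentes, Dey and Xu [7] analyze decomposable Lagrangian duals.

These works bound ratios of objective values. A ratio says little about the share of the gap closed when the gap is small compared with the cost. To our knowledge, no tight positive guarantee on this share was known for the relaxations considered here.

Section 2 defines the relaxations and states the main theorem. Section 3 proves the guarantee, and Section 4 constructs the matching instances. Section 5 returns to the inequalities of [9], the two-period closure and setup times.

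## 2. Relaxations with Few Capacities: $K_k$ and $A_k$

For a point $\pi=(x,y,s)$, let $g_t(\pi)=C_t-\sum_ia^ix^i_t$ be the *idle capacity* of period $t$. It is negative if the period is overloaded. By (2) and (5), every point of $P_0$ satisfies

$$\sum_{t=1}^Tg_t(\pi)=\sigma,\qquad\text{where }\ \sigma=\sum_tC_t-\sum_ia^id^i_{1,T}.\tag{7}$$

**Definition 2.1** *For a nonnegative matrix $\Lambda$ with $T$ columns, let $X(\Lambda)=\{\pi\in X_0\mid\Lambda g(\pi)\ge0\}$. For $k\ge1$:*

- *$K_k$ is the intersection of $conv(X(\Lambda))$ over all $\Lambda$ with at most $k$ rows, each a unit vector.*
- *$A_k$ is the intersection of $conv(X(\Lambda))$ over all nonnegative $\Lambda$ with at most $k$ rows.*

Thus $K_k$ enforces every inequality that follows from the single-item constraints, integrality in all periods and at most $k$ capacities. The set $A_k$ also allows aggregated capacities. We have $conv(X)\subseteq A_k\subseteq K_k\subseteq P$.

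**Theorem 2.1** *Fix $T\ge2$ and $1\le k\le T-1$. Over all feasible $T$-period instances of (1)–(5) with $z_{IP}>z_{LP}$,*

$$\inf GC(K_k)=\inf GC(A_k)=\begin{cases}1/T&\text{if }k=T-1,\\0&\text{if }k\le T-2.\end{cases}$$

*These values are approached by instances with constant capacity, unit setup costs and zero holding costs.*

Before the proof, we locate some known cuts in this hierarchy. Let $a^i=1$ for all $i$, as in [9]. For distinct periods $t$ and $t'$, put $\ell=\max\{t,t'\}$, $\tilde d^i_\tau=d^i_{\tau,\ell}$ and $s^i=s^i_\ell$. The two-period relaxation $X^{2PL}$ of [1, 9] consists of (3), (4), nonnegativity and integrality for these two periods, together with

$$x^i_\tau\le\tilde d^i_\tau y^i_\tau+s^i\quad(\tau=t,t'),\qquad x^i_t+x^i_{t'}\le\tilde d^i_ty^i_t+\tilde d^i_{t'}y^i_{t'}+s^i\tag{8}$$

and $x^i_t+x^i_{t'}\le\tilde d^i_{\min\{t,t'\}}+s^i$. These last three constraints hold on $P_0$. The set $PIR_1$ of [9] keeps only the constraints that involve just $x_t$, $y_t$ and $s$.

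The thirteen families tested in [9] are flow covers, and covers and two types of reverse covers with their item and period extensions. Each has the form

$$\sum_{i\in B}x^i_t-\sum_i\alpha_iy^i_t+\sum_{i\in L}\left(x^i_{t'}-\tilde d^i_{t'}y^i_{t'}\right)\le\sum_{i\in S}s^i+\beta,\qquad L\subseteq S,\tag{9}$$

where the inequality with $L=\emptyset$ is valid for $PIR_1$ [9, Section 3].

**Proposition 2.1**

1. *Inequality (9) holds at every point of $P_0$ with $y_t$ binary and $g_t\ge0$. In particular, it is valid for $K_1$.*
2. *Every valid inequality for a set $X^{2PL}$ is valid for $K_2$.*
3. *Let the polyhedra $D_1,\dots,D_k$ cover $X_0$. Every inequality valid for all the sets $P\cap D_j$ is valid for $A_k$. In particular, all split cuts of $P$ are valid for $A_2$.*

**Proof.** For the first claim, let $\hat s^i=s^i-(x^i_{t'}-\tilde d^i_{t'}y^i_{t'})^+$. By (8), we have $\hat s^i\ge0$ and $x^i_t\le\tilde d^i_ty^i_t+\hat s^i$. Hence $(x_t,y_t,\hat s)\in PIR_1$, and the inequality with $L=\emptyset$ at this point implies (9).

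The second claim holds because every plan that satisfies the capacities of $t$ and $t'$ projects into $X^{2PL}$.

For the third, there is for each $j$ a row $\mu^j\ge0$ such that the inequality is valid for $\{\pi\in P_0\cap D_j\mid\mu^jg(\pi)\ge0\}$. This follows from LP duality if $P\cap D_j\ne\emptyset$, and from Farkas' lemma otherwise. Let $\Lambda$ have the rows $\mu^1,\dots,\mu^k$. □

## 3. A Guarantee for the Zero Setup Case

By (7), a plan that satisfies all capacities but one has at most $\sigma$ idle capacity in the remaining period. We combine this with the averaging argument behind Markov's inequality. The result does not depend on the costs.

**Proposition 3.1** *For every feasible instance with $T\ge2$,*

$$K_{T-1}\subseteq\frac1T\,conv(X)+\Big(1-\frac1T\Big)P.$$

*If $\sigma=0$, then $K_{T-1}=conv(X)$.*

**Proof.** Let $\pi\in K_{T-1}$. By (7), some period $t$ has $g_t(\pi)\ge\sigma/T$. Write $\pi=\sum_j\alpha_j\pi_j$ as a convex combination, with positive weights, of plans that satisfy every capacity except possibly that of $t$. By (7), $g_t(\pi_j)\le\sigma$ for all $j$. Let $F=\{j\mid g_t(\pi_j)\ge0\}$ index the feasible plans among them. Feasibility of the instance gives $\sigma\ge0$, so there are two cases.

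*Case I: $\sigma=0$.* The numbers $g_t(\pi_j)$ are nonpositive and have a nonnegative weighted mean. Hence they are all zero, and $\pi\in conv(X)$.

*Case II: $\sigma>0$.* Let $G=\sum_{j\in F}\alpha_jg_t(\pi_j)$, so that $G\ge g_t(\pi)>0$. Put $\theta=g_t(\pi)/G\in(0,1]$ and $\gamma=\theta\sum_{j\in F}\alpha_j$. Then

$$\gamma\ \ge\ \frac{\theta G}{\sigma}\ =\ \frac{g_t(\pi)}{\sigma}\ \ge\ \frac1T.$$

The point $\pi'=\gamma^{-1}\sum_{j\in F}\theta\alpha_j\pi_j$ lies in $conv(X)$ and satisfies $\gamma g_t(\pi')=g_t(\pi)$. If $\gamma=1$, then $\pi=\pi'$ and we are done.

Otherwise, let $\pi''=(\pi-\gamma\pi')/(1-\gamma)$. Since $\theta\le1$, this is a convex combination of the $\pi_j$. It therefore lies in $P_0$ and satisfies all capacities other than that of $t$. Also $g_t(\pi'')=0$, so $\pi''\in P$.

Thus $\pi=\gamma\pi'+(1-\gamma)\pi''$. Since $\pi'\in P$ and $P$ is convex, the weight $\gamma-1/T$ can be moved from the first term to the second. □

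Evaluating (1) at this decomposition of an optimal point gives the guarantee.

**Corollary 3.1** *For $T\ge2$, every feasible instance with $z_{IP}>z_{LP}$ has $GC(A_{T-1})\ge GC(K_{T-1})\ge1/T$.*

The bound $z(K_{T-1})$ is that of a Lagrangean decomposition [13] with $T$ subproblems. The proof shows that the columns representing an optimal solution always include a feasible plan of cost at most $z_{LP}+T\,(z(K_{T-1})-z_{LP})$.

## 4. Worst-Case Instances

**Definition 4.1** *A **packing instance** has $a^i=1$, $f^i_t=1$, $h^i_t=0$ and $C_t=C$ for all $i$ and $t$. Item $i$ has demand $d^i\in(0,C]$ in period $T$ and no other demand, and $\sum_id^i\le TC$.*

In a packing instance the stocks are determined by $x$, and we omit them. A plan is described by

$$\sum_tx^i_t=d^i,\qquad0\le x^i_t\le d^iy^i_t,\qquad y\text{ binary}.$$

The linear relaxation of this system implies (6). Define the *excess* of a point by $e^i_t=y^i_t-x^i_t/d^i\ge0$. The cost of the point is then $n+\sum_{i,t}e^i_t$.

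Let $\bar x^i_t=d^i/T$. This production vector satisfies (3), so the instance is feasible, and taking $y^i_t=1/T$ shows that $z_{LP}=n$. A plan is *unsplit* if each item has exactly one setup. If no unsplit plan is feasible, then $z_{IP}\ge n+1$, and so

$$GC(Q)\le z(Q)-n.\tag{10}$$

Finally, raising entries of $y$ to any values up to 1 keeps a point inside $conv(X(\Lambda))$.

### 4.1 Two Periods

**Proposition 4.1** *Let $T=2$ and $0<\delta\le1/3$. The packing instance with demands $2,1,1,1$ and $C=3-\delta$ has $z_{IP}>z_{LP}$ and $GC(A_1)\le\frac12+\frac{\delta}{1-\delta}$.*

**Proof.** A feasible unsplit plan could produce at most 2 units per period, so none exists. Since $g_1+g_2=\sigma\ge0$, a constraint $\mu_1g_1+\mu_2g_2\ge0$ is implied by the single capacity with the larger multiplier. Hence $A_1=K_1$.

Consider the following plans, in which the remaining demand is produced in period 2 and the unit items are permuted uniformly at random.

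| Production in period 1 | Probability |
|---|---|
| the large item | $1/4$ |
| two unit items and $1-\delta$ units of the large item | $p=\frac1{2(1-\delta)}$ |
| two unit items | $3/4-p$ |

All of them satisfy the first capacity, and their mean production is $\bar x$. The mean setups are $(1/2,1/2)$ for each unit item and $(1/4+p,\,3/4)$ for the large item. Raise the last entry to $1/4+p$.

The resulting point is symmetric in the two periods, so it lies in $K_1$. Its cost is $7/2+2p=4+\frac12+\frac\delta{1-\delta}$, and (10) applies. □

### 4.2 Three or More Periods

We first show that the idle capacities of unsplit plans can be prescribed without creating a feasible one. The positional encoding is of the kind used in hardness proofs for packing problems [11]. Indices $b,c\in\{1,\dots,T\}$ are read cyclically.

**Proposition 4.2** *Let $T\ge3$. Let each of the vectors $v(1),\dots,v(m)\in\mathbb Q^T$ have sum 1 and exactly one negative entry, which is at least $-1$. There is a packing instance whose items are $T$ **hosts** $b$ and $Tm$ **keys** $(b,j)$, all with demand at least 1, such that:*

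1. *For each $j$, place the hosts in distinct periods. For every $b$, place key $(b,j)$ with host $b$ and all keys $(b,j')$, $j'\ne j$, with host $b+1$. Then the period of host $b$ has idle capacity $v_b(j)$.*
2. *No unsplit plan is feasible.*

**Proof.** Define

$$w(b,j)=\sum_{c=1}^b\Big(\frac1T-v_c(j)\Big),\qquad F_b=10Tm^2(m+1)^b\qquad(b=1,\dots,T).$$

Then $|w(b,j)|\le2$ and $w(T,j)=0$. Give key $(b,j)$ the demand $F_b+6j+w(b,j)$. We call the keys $(b,\cdot)$ *family $b$*, and write $D_b$ for their total demand. Put $C=4(1+\sum_bD_b)$, and give host $b$ the demand

$$C-\frac1T-F_b+F_{b-1}-D_{b-1}.$$

This lies strictly between $C/2$ and $C$.

Suppose a period contains exactly host $b$, key $(b,j)$, and all keys of family $b-1$ except $(b-1,j')$. Its load is

$$C-\frac1T+6(j-j')+w(b,j)-w(b-1,j').\tag{11}$$

For $j=j'$ this equals $C-v_b(j)$, which proves the first claim. Summing over $b$ gives $\sigma=1$.

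Now suppose that an unsplit plan is feasible. Each period contains exactly one host, and by (7) its load lies in $[C-1,C]$. Fix a host $b$, and let $n_c$ be the number of keys of family $c$ in its period. Put $n^*_b=1$, $n^*_{b-1}=m-1$, and $n^*_c=0$ otherwise. Since $0<6j+w(c,j)\le8m$, the load is

$$C+\sum_c(n_c-n^*_c)F_c+E,\qquad\text{with }|E|\le8Tm^2+1.$$

The middle sum is a multiple of $10Tm^2$ with absolute value at most $8Tm^2+2$, so it is zero. All $n_c$ and $n^*_c$ lie in $\{0,\dots,m\}$, so uniqueness of expansions in base $m+1$ gives $n_c=n^*_c$.

Hence each family $b$ has exactly one key $(b,j_b)$ with host $b$, and its other keys are with host $b+1$. If $j_b>j_{b-1}$, then (11) is at least $C-1/T+6-4>C$. Therefore $j_b\le j_{b-1}$ all around the cycle, and the $j_b$ have a common value $j$. The idle capacities are then the entries of $v(j)$. One of these is negative, a contradiction. □

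We need one point that lies in many convex hulls at once. The next result allows us to match production quantities only approximately, provided that the loads match exactly.

**Proposition 4.3** *Consider a packing instance, an integer $N\ge T$ and a vector $e^*\ge0$. Let $Y_1,\dots,Y_r$ be sets of plans that contain $X$ and are closed under adding setups. Suppose that each $conv(Y_\nu)$ contains a point with*

$$\sum_ix^i_t=\sum_i\bar x^i_t\quad\forall t,\qquad|x^i_t-\bar x^i_t|\le d^i/N\quad\forall i,t,\qquad e\le e^*.$$

*Then $\bigcap_\nu conv(Y_\nu)$ contains a point of cost at most $n+\sum_{i,t}(e^*)^i_t+rT^2/N$.*

**Proof.** Let $\eta=T/N$. Fix $\nu$, let $x$ be the production vector of the given point, and put

$$x'=\frac{\bar x-(1-\eta)x}{\eta}.$$

We have $(1-\eta)x^i_t\le(1-\eta)d^i/T+d^i/N=d^i/T$, so $x'\ge0$. Moreover, $x'$ meets all demands and has the same loads as $\bar x$. It therefore lies in the polytope of nonnegative production vectors defined by the $n$ demand equations and the $T$ capacities.

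Each vertex of this polytope has at most $n+T$ positive entries. With setups on exactly these entries, it is a feasible plan of total excess at most $T$. Hence $conv(X)$ contains a point with production $x'$ whose excess vector $e_\nu$ has sum at most $T$.

Combine this point, with weight $\eta$, and the given point, with weight $1-\eta$. The result lies in $conv(Y_\nu)$, has production $\bar x$, and has excess at most $e^*+\eta e_\nu$. After raising $y$, every $conv(Y_\nu)$ contains the point with production $\bar x$ and, componentwise,

$$y=\min\Big\{1,\ \frac1T+e^*+\eta\sum_{\nu=1}^re_\nu\Big\}.$$

Its cost is at most $n+\sum_{i,t}(e^*)^i_t+\eta rT$. □

**Proposition 4.4** *For all integers $N\ge T\ge3$, there is a $T$-period packing instance with $z_{IP}>z_{LP}$,*

$$GC(A_{T-2})\le\frac{T^4}N\qquad\text{and}\qquad GC(A_{T-1})\le\frac1T+\frac{T^4}N.$$

**Proof.** Let $\delta=1/N$. Write $\chi_t$ for the $t$-th unit vector and $\mathbf 1$ for the all-ones vector. Let $V$ be the set of all vectors

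$$p^{tu}=\frac1T\mathbf 1+\Big(\frac1T+\delta\Big)(\chi_u-\chi_t)\quad(u\ne t),\qquad r^{tuu'}=\chi_t+\delta(\chi_u-\chi_{u'})\quad(u'\notin\{t,u\}).$$

In the second family $u=t$ is allowed. Each vector has sum 1 and exactly one negative entry, equal to $-\delta$. The set $V$ is invariant under cyclic shifts of the coordinates. Apply Proposition 4.2 to a list with $N$ copies of each vector of $V$. In the resulting instance (10) holds, and $\bar x$ has idle capacity $1/T$ in every period.

*Random plans.* For $v\in V$, we define a random unsplit plan $\Pi(v)$. Choose a uniform cyclic shift $\rho$ and place host $b$ in period $b+\rho$. Then choose $j$ uniformly among the $N$ indices with $v_b(j)=v_{b+\rho}$ for all $b$, and place the keys as in Proposition 4.2. This plan always has $g=v$.

The period of each host is uniform. Key $(b,j)$ is in the period of host $b+1$ unless $j$ is chosen, which has probability at most $1/N$. Hence the mean production of $\Pi(v)$ equals $\bar x$ on the hosts and is within $d^i/N$ of $\bar x$ on the keys.

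*Aggregated capacities.* Call a vector $v$ *$t$-critical* if $v_t=-\delta$ and $v_u\ge1/T$ for all $u\ne t$. For example, $p^{tu}$ is $t$-critical. Let $Y_t$ consist of $X$ and all plans whose vector $g$ is $t$-critical.

Suppose a row $\mu\ge0$ has $\mu v<0$ for some $t$-critical $v$. Since $\delta\le1/T$, this forces $\mu_t>\sum_{u\ne t}\mu_u$. For a given row, that can happen for at most one $t$. It follows that $X(\Lambda)$ contains at least $T-k$ of the sets $Y_t$ whenever $\Lambda$ has at most $k$ rows. Therefore

$$A_{T-2}\supseteq\bigcap_{t<u}conv(Y_t\cup Y_u),\qquad A_{T-1}\supseteq\bigcap_tconv(Y_t).$$

*The bound for $A_{T-2}$.* For $t<u$, use $\Pi(p^{tu})$ and $\Pi(p^{ut})$ with probability $1/2$ each. The mean lies in $conv(Y_t\cup Y_u)$, has idle capacities $\frac1T\mathbf 1$, and has zero excess. Proposition 4.3 with $e^*=0$ and $r\le T^2$ gives $z(A_{T-2})\le n+T^4/N$.

*The bound for $A_{T-1}$.* Fix $t$ and let $q=(1/T+\delta)/(1+\delta)$. Draw a plan of $Y_t$ as follows.

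1. With probability $1-q$, choose $u\ne t$ uniformly and use $\Pi(p^{tu})$.
2. With probability $q$, choose $u$ uniformly among all $T$ periods, and let $u'$ be the first period outside $\{t,u\}$. Draw $\Pi(r^{tuu'})$. Then move $\delta$ units of the host in period $u'$ to period $u$, adding one setup. The resulting plan has $g=\chi_t$, so it is feasible.

The mean idle capacity of period $t$ is $q-(1-q)\delta=1/T$. That of any other period is $(1-q)(1+\delta)/(T-1)=1/T$. The move in the second step changes the production of a host by $\delta\le d^i/N$. Thus the mean satisfies both conditions on $x$ in Proposition 4.3.

Only the split host has a positive excess. It is at most 1 in period $u$ and at most $\delta$ in period $u'$. The period $u$ is uniform, and given $u$, the split host is uniform. Hence the mean excess of any host in any period is at most $q(1/T^2+\delta/T)$, a bound that does not depend on $t$.

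Let $e^*$ take this value on the $T^2$ pairs of a host and a period, and zero elsewhere. Then

$$\sum_{i,\tau}(e^*)^i_\tau=q(1+T\delta)\le\frac{(1+T\delta)^2}T\le\frac1T+\frac3N.$$

Proposition 4.3 with $r=T$ gives $z(A_{T-1})\le n+1/T+(3+T^3)/N\le n+1/T+T^4/N$. Both claims now follow from (10). □

**Proof of Theorem 2.1.** We always have $0\le GC(K_k)\le GC(A_k)$. For $k=T-1$, the lower bound is Corollary 3.1. The upper bound follows from Proposition 4.1 as $\delta\to0$ if $T=2$, and from Proposition 4.4 as $N\to\infty$ if $T\ge3$. For $k\le T-2$ we have $A_k\supseteq A_{T-2}$, so Proposition 4.4 gives the infimum 0. □

## 5. Comparison with the Two-Period Relaxations

The relaxations that define $K_{T-1}$ keep the setups of a period binary even when its capacity is dropped. We now show that the guarantee fails without this.

For a period $u$, let $R_u$ be the set of points of $P_0$ with $y_t$ binary and $g_t\ge0$ for all $t\ne u$. Put $R=\bigcap_uconv(R_u)$. By Proposition 2.1, all inequalities (9) are valid for $R$ when $T\ge2$. When $T\ge3$, so are all valid inequalities of all sets $X^{2PL}$, for consecutive and non-consecutive periods alike.

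**Proposition 5.1** *Let $T\ge2$ and $0<\delta\le1/T$. The packing instance with $T+1$ unit demands and $C=2-\delta$ has $z_{IP}>z_{LP}$ and $GC(R)\le\delta/(1-\delta)$.*

**Proof.** A period holds at most one whole item, so no unsplit plan is feasible. Fix $u$ and let $p=1/(T(1-\delta))$, so that $(T-1)p\le1$.

Produce one whole item in every period $t\ne u$. Select at most one of these periods, each with probability $p$, and produce there $1-\delta$ units of a further item. Produce everything else in period $u$, with $y^i_u=x^i_u$. Finally, permute the items uniformly at random. This gives a random point of $R_u$.

Its mean has $x^i_t=1/T$ for all $i$ and $t$. The mean setups are $(1+p)/(T+1)$ for $t\ne u$, and $1/T\le(1+p)/(T+1)$ for $t=u$. Raising the latter gives a point that does not depend on $u$, and hence lies in $R$. Its cost is $T(1+p)=n+\delta/(1-\delta)$, and (10) applies. □

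For $T=2$, this instance shows what the inequalities (9) miss. The first capacity forces at least $1+\delta$ units into period 2, so it implies $\sum_iy^i_2\ge2$. Likewise, the second capacity implies $\sum_iy^i_1\ge2$. Since $z_{IP}=4$, these two one-capacity cuts close the whole gap. Each combines the capacity of one period with the integrality of the other.

With three periods, one set $X^{2PL}$ can close the whole gap while all one-capacity cuts together close none of it.

**Example 5.1** Let $T=3$, $a^i=1$ and $(C_1,C_2,C_3)=(32,6,16)$. Six items have demands $d^i=1,2,4,5,7,13$, all in period 3, and we name the items by their demands. Let $f^i_1=0$, $f^i_2=f^i_3=d^i$, $h^i_1=2$ and $h^i_2=0$. On $P$, the cost is

$$42+g_2+g_3+\sum_{t=2,3}\sum_i\left(d^iy^i_t-x^i_t\right)\ \ge\ 42.$$

A feasible plan of cost 42 needs disjoint sets of items with sums 6 and 16. The first set must be $\{1,5\}$ or $\{2,4\}$, and in neither case do the other items have a subset with sum 16. Hence $z_{IP}>42$.

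We list plans by the items produced in periods 1, 2 and 3, always with $y^i_1=1$. The plans

$$(\emptyset,\{1,5\},\{2,4,7,13\})\quad\text{and}\quad(\{7,13\},\{2,4\},\{1,5\})$$

satisfy the first two capacities. The plans

$$(\{7\},\{4,5\},\{1,2,13\})\quad\text{and}\quad(\{13\},\{1,2\},\{4,5,7\})$$

satisfy the first and the third. Both pairs have the same midpoint, of cost 42. Thus $GC(K_1)=0$.

Now consider $X^{2PL}$ for periods 2 and 3. Each of its points with $s=0$ extends to a feasible plan, by producing the remainder in period 1. Since $s=0$ defines a face of $conv(X^{2PL})$, and the cost above depends only on the variables of these two periods, this relaxation closes the whole gap. □

Finally, the guarantee depends on the setup times being zero.

**Example 5.2** Let $T=2$ and $(C_1,C_2)=(6,3)$, and replace the left side of (3) by $\sum_i(x^i_t+ST^iy^i_t)$. Item 1 has demands $(1,3)$ and $ST^1=0$. Item 2 has demands $(1,1)$ and $ST^2=2$. The only nonzero cost is $h^2_1=1$.

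The inequalities (6) force $y^1_1=y^2_1=1$, so the two capacities read

$$x^1_2+x^2_2\ge2,\qquad x^1_2+x^2_2+2y^2_2\le3.$$

Hence $y^2_2\le1/2$. The cost is $1-x^2_2\ge1-y^2_2$, so $z_{LP}\ge1/2$ and $z_{IP}=1$.

Take $y^1_2=1$ and list $(x^1_2,x^2_2,y^2_2)$. The plans $(2,0,0)$ and $(1,1,1)$ satisfy the first capacity. The plans $(3,0,0)$ and $(0,1,1)$ satisfy the second. Both pairs have the midpoint $(3/2,1/2,1/2)$, of cost $1/2$. Thus $GC(K_1)=0$. □

## 6. Conclusions

For the model (1)–(5), the worst-case shares of the gap closed are as follows.

| Cuts | $T=2$ | $T=3$ | $T\ge4$ |
|---|---|---|---|
| The thirteen families tested in [9] | $0$ | $0$ | $0$ |
| All cuts from one capacity, aggregated or not | $1/2$ | $0$ | $0$ |
| All valid inequalities of all sets $X^{2PL}$ | $1$ | $0$ | $0$ |
| All cuts from two capacities, aggregated or not | $1$ | $1/3$ | $0$ |
| All cuts from $T-1$ capacities, aggregated or not | $1/2$ | $1/3$ | $1/T$ |

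On two periods, the guarantee of the inequalities of [9] can therefore be raised from zero to one half by further one-capacity cuts. Going beyond one half requires cuts that use both capacities.

These are statements about strength rather than running time. Optimizing over $K_1$ is NP-hard already for $T=2$, since packing instances with $\sigma=0$ encode the Partition problem [15]. The guarantee holds for all demands and costs, whereas the matching instances have all demand in the last period and no holding costs. We do not know whether a larger share is guaranteed when every item has positive demand in every period, as in the experiments of [9].
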